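# A Short Proof of Error Control for Exponentially Weighted Selection of Treatment Effect Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Gao select among heterogeneous treatment effect (HTE) estimators with a cross-fitted, exponentially weighted test. Their main theorem says that the selected set retains the best estimator with asymptotic probability at least $1-\alpha$. Its proof combines first- and second-order stability bounds with a central limit theorem for dependent data. We give a proof that needs none of these tools. Monotonicity of the exponential weights gives a deterministic upper bound on the test statistic, and the theorem then follows from the law of large numbers, with no stability assumption on the nuisance estimators. One further lemma compares the learned weights with their population counterparts. Under the usual product-rate condition, it extends the guarantee to ties, vanishing gaps and arbitrarily many candidates, using only the classical central limit theorem.

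## 1 Introduction

An analyst who has fitted several HTE estimators must decide which of them to keep. Their errors cannot be read off a test set, because no unit reveals both potential outcomes. Differences between their errors can nevertheless be estimated by doubly robust scores [2]. Guo and Gao [1] combine these scores with the exponential weights of Zhang, Lee and Lei [3]. The resulting set contains the best candidate with asymptotic probability at least $1-\alpha$ [1, Theorem 3.2], a property they call familywise error rate (FWER) control.

The obstacle to proving this is dependence. Each observation supplies its own score, helps to weight other scores, and helps to fit the nuisance functions. The proof in [1] tracks what happens when one or two observations are replaced, in five cases according to the folds involved, and then invokes a stability-based central limit theorem (CLT) [3, 4]. The shortest earlier route we know for statistics of this kind [5, 6] avoids second-order differences. It still needs a stability bound for the weights and a cross-validation CLT built on the Efron–Stein inequality.

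We avoid the dependence by using inequalities that hold however the weights and scores are related. Deleting a fold moves the weights *away* from the coordinates in which that fold is large. The held-out scores may therefore be replaced by their average over the half-sample, and this can only increase the statistic. Our contributions are these:

- We prove [1, Theorem 3.2] from this inequality and the law of large numbers. The stability assumption is dropped, and the weighting parameter may be chosen from the data in any way.
- We treat the harder regime of ties and near-ties, with no restriction on the number of candidates or inner folds. The extra ingredient is a short consequence of Jensen's inequality and Hoeffding's lemma.
- We show by example why a bound on the scores is needed, and why ties call for the absolute-value form of the product-rate condition.

**Organization.** Section 2 fixes the setting. Section 3 recalls the test, states the theorem and derives it from three lemmas. Section 4 gives the examples, and Section 5 concludes. The appendices contain a notation table, related work and the proofs of the lemmas.

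## 2 Preliminaries

### 2.1 Causal Background

The test data $Z_i=(X_i,W_i,Y_i)$, $1\le i\le n$, are i.i.d. Here $X$ is a covariate, $W\in\{0,1\}$ is the treatment, and $Y=Y(W)$ is the outcome. Write
$$e(x)=\mathbb P(W=1\mid X=x),\qquad \mu_a(x)=\mathbb E[Y\mid X=x,W=a].$$

**Assumption 1** (Ignorability, boundedness and overlap; [1, Assumptions 2.1–2.2]). The pair $(Y(0),Y(1))$ is independent of $W$ given $X$, the outcome $Y$ is bounded, and $c\le e(X)\le 1-c$ for a constant $c>0$.

The conditional average treatment effect is then $\tau=\mu_1-\mu_0$.

### 2.2 Relative Error Scores

The candidates $\hat\tau_1,\dots,\hat\tau_p$, $p\ge2$, are trained on separate data, and we treat them as nonrandom square-integrable functions. Fix an index $r$. All vectors below have coordinates indexed by $s\ne r$. The vector $\delta$ of relative errors is
$$\delta_s=\mathbb E(\hat\tau_r(X)-\tau(X))^2-\mathbb E(\hat\tau_s(X)-\tau(X))^2 .$$

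For nuisance functions $\tilde\eta=(\tilde\mu_0,\tilde\mu_1,\tilde e)$, define the pseudo-outcome and the score by
$$\varphi(Z;\tilde\eta)=\tilde\mu_1-\tilde\mu_0+\frac{W(Y-\tilde\mu_1)}{\tilde e}-\frac{(1-W)(Y-\tilde\mu_0)}{1-\tilde e},$$
$$t_s(Z;\tilde\eta)=\hat\tau_r^2-\hat\tau_s^2-2(\hat\tau_r-\hat\tau_s)\,\varphi(Z;\tilde\eta),$$
with all functions evaluated at $X$.

The sample is split into two halves $A$ and $B$, called the major folds. For $i$ in a major fold $H$, let $\hat t_i=t(Z_i;\tilde\eta)$, where $\tilde\eta$ is fitted on the other major fold. Let $t_i$ be the same score with the true nuisances $(\mu_0,\mu_1,e)$.

We write $\mathbb E_H$ for expectation conditional on the fit used on $H$. Under $\mathbb E_H$, the pairs $(\hat t_i,t_i)$, $i\in H$, are i.i.d. We will use the conditional Markov inequality: if $U_n\ge0$ and $\mathbb E_HU_n=o_p(1)$, then $U_n=o_p(1)$. Norms of functions are taken over $X$ with the fit held fixed.

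**Assumption 2** (Consistency; first part of [1, Assumption 2.3]). For both fits, $\|\tilde\mu_0-\mu_0\|_2$, $\|\tilde\mu_1-\mu_1\|_2$ and $\|\tilde e-e\|_2$ are $o_p(1)$.

**Assumption 3** (Bounded scores). There is a constant $M$ with $\|\hat t_i\|_\infty\le M$ for all $i$.

In [1], this bound is introduced within the proof, as a hypothesis of Theorems 3.5–3.6 there. Example 1 shows that it cannot simply be deleted. It is stated there for $\hat t_i-\mathbb E\hat t_i$, which is equivalent in their setting (see the end of Appendix D).

The next assumption is used only in our extension to ties and near-ties.

**Assumption 4** (Product rate). The candidates are bounded by a constant $L$. Both fits satisfy $c\le\tilde e\le1-c$ and
$$\|(\tilde\mu_a-\mu_a)(\tilde e-e)\|_1=o_p(n^{-1/2}),\qquad a=0,1 .$$

This rate is the second part of [1, Assumption 2.3], with the absolute value inside the expectation as in [7, Condition 2].

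### 2.3 Problem Formalization

Call $r$ a *winner* if $\delta_s\le0$ for every $s\ne r$, and the *unique winner* if all these inequalities are strict. The aim is to show that the selected set $\hat{\mathcal S}$ satisfies
$$\liminf_{n\to\infty}\mathbb P(r\in\hat{\mathcal S})\ge1-\alpha .$$

The setting of [1, Section 2.3] has one population, one list of candidates and a unique winner. We also consider triangular arrays, in which the population and the list change with $n$ and ties are allowed. With ties, the guarantee applies to each winner separately.

## 3 Testing Procedure

### 3.1 Testing Rule

We recall [1, Algorithm 1]. Each major fold $H$ is divided evenly into $K\ge2$ inner folds $I$, and leave-one-out is allowed. The folds are chosen independently of the data and treated as fixed. All we use about their sizes is that $|H\setminus I|\ge n/5$ for large $n$. A sum over $I\subset H$ runs over the inner folds of $H$.

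For a set $J$ of observations and a parameter $\lambda\ge0$, put
$$\hat\delta_J=\frac1{|J|}\sum_{i\in J}\hat t_i,\qquad \omega_s(x)=\frac{\exp(\lambda x_s)}{\sum_{k\ne r}\exp(\lambda x_k)} .$$
An observation $i\in I\subset H$ receives the weights $\hat\omega_I=\omega(\hat\delta_{H\setminus I})$ and contributes $Q_i=\langle\hat\omega_I,\hat t_i\rangle$. The statistic and the selection rule are
$$S=\sum_{i=1}^nQ_i=\sum_H\sum_{I\subset H}|I|\,\langle\hat\omega_I,\hat\delta_I\rangle,\qquad r\in\hat{\mathcal S}\iff S<z_{1-\alpha}\sqrt n\,\hat\sigma ,$$
where $z_{1-\alpha}$ is the standard normal quantile.

In [1], $\hat\sigma^2$ is $\operatorname{Var}(Q_1)$ or an estimate of it. We allow the sample variance of $Q_1,\dots,Q_n$, as well as any nonnegative quantity equal to $\operatorname{Var}(Q_1)+o_p(1)$.

### 3.2 FWER Control

**Theorem 1** (FWER control). *Let Assumptions 1–3 hold, let $\alpha\in(0,1)$, and let $r$ be a winner.*

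*(a) Suppose that the population and the candidates are fixed and that the winner is unique. Then, for any $K=K_n$ and any $\lambda\ge0$, possibly data-dependent,*
$$\lim_{n\to\infty}\mathbb P(r\in\hat{\mathcal S})=1 .$$

*(b) Allow ties, and let the population, the candidates, $p$ and $K$ depend on $n$, with the constants in the assumptions fixed. Suppose that Assumption 4 holds, that $\lambda=o(\sqrt n)$ is nonrandom, and that $\liminf_n\operatorname{Var}(Q_1)>0$. Then*
$$\liminf_{n\to\infty}\mathbb P(r\in\hat{\mathcal S})\ge1-\alpha .$$

Part (a) contains [1, Theorem 3.2]. Part (b) covers the close comparisons in which the critical value matters. Its conditions on $\lambda$ and on the variance are also required by the proof in [1]. The first appears in Theorems 3.5–3.6 there. The second follows from the hypothesis $\liminf_n v_n>0$ of Proposition 3.4 there, since $v_n^2\le\operatorname{Var}(Q_1)$. Neither part uses the stability condition [1, Assumption 2.5].

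The proof rests on three lemmas, and part (a) needs only the first two. The first holds for every data set.

**Lemma 1** (Pooling). *For each major fold $H$ and each $\lambda\ge0$,*
$$\sum_{I\subset H}|I|\,\langle\hat\omega_I,\hat\delta_I\rangle\le\sum_{I\subset H}|I|\,\langle\hat\omega_I,\hat\delta_H\rangle .$$

The second collects standard facts about doubly robust scores. Define
$$\varepsilon_n^2=\max_i\mathbb E\|\hat t_i-t_i\|_\infty^2,\qquad b_H=\|\mathbb E_H\hat t_i-\delta\|_\infty\quad(i\in H).$$

**Lemma 2** (Scores). *In both parts of Theorem 1, $\mathbb Et_i=\delta$, $\varepsilon_n\to0$, and $\|t_i\|_\infty\le M$ after enlarging $M$ if necessary. In part (b), also $b_H=o_p(n^{-1/2})$.*

The third compares the learned weights with the nonrandom weights $w=\omega(\delta)$. Its bound does not involve $p$.

**Lemma 3** (Weights). *Let $\chi_I^2=\sum_s(\hat\omega_{I,s}-w_s)^2/w_s$. If $\lambda$ is nonrandom, then for every inner fold $I\subset H$,*
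$$\mathbb E_H\chi_I^2\le\rho_H^2:=\exp\!\big(4\lambda b_H+40\lambda^2M^2/n\big)-1 .$$

The lemmas are proved in Appendices C–E.

**Proof of Theorem 1(a).** Each $\hat\omega_I$ is a probability vector, so Lemma 1 gives
$$S\le|A|\max_s\hat\delta_{A,s}+|B|\max_s\hat\delta_{B,s}.$$
By Lemma 2 and the law of large numbers for the $t_i$, both $\hat\delta_A$ and $\hat\delta_B$ converge to $\delta$ in probability. Hence $S/n\le\max_s\delta_s+o_p(1)$, and $\max_s\delta_s$ is a negative constant. Since $|Q_i|\le M$, we have $z_{1-\alpha}\hat\sigma/\sqrt n=o_p(1)$. Therefore $S<z_{1-\alpha}\sqrt n\,\hat\sigma$ with probability tending to one. ∎

**Proof of Theorem 1(b).** The variables $q_i=\langle w,t_i\rangle$ are i.i.d. and bounded by $M$. Let $\sigma_n^2$ be their variance, and let $u_H=\hat\delta_H-\delta$. Lemma 1 and $\delta\le0$ give
$$S\le\sum_H\sum_{I\subset H}|I|\,\langle\hat\omega_I,u_H\rangle=\sum_{i=1}^n(q_i-\mathbb Eq_i)+\sum_H(R_H+R_H'),\tag{1}$$
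where
$$R_H=\sum_{i\in H}\langle w,\hat t_i-t_i\rangle,\qquad R_H'=\sum_{I\subset H}|I|\,\langle\hat\omega_I-w,u_H\rangle .$$
Note that $\rho_H=o_p(1)$, because $\lambda=o(\sqrt n)$ and $b_H=o_p(n^{-1/2})$.

*Step 1: the remainders.* The terms of $R_H$ are conditionally i.i.d., so $|\mathbb E_HR_H|\le nb_H$ and $\mathbb E(R_H-\mathbb E_HR_H)^2\le n\varepsilon_n^2$. Thus $R_H=o_p(\sqrt n)$.

For $R_H'$, apply the Cauchy–Schwarz inequality first in $s$ and then under $\mathbb E_H$:
$$\mathbb E_H|\langle\hat\omega_I-w,u_H\rangle|\le(\mathbb E_H\chi_I^2)^{1/2}\Big(\sum_sw_s\,\mathbb E_Hu_{H,s}^2\Big)^{1/2}\le\rho_H\Big(\frac{M}{\sqrt{|H|}}+b_H\Big).\tag{2}$$
Summing over $I$ gives $\mathbb E_H|R_H'|\le\rho_H(M\sqrt n+nb_H)$. Thus $R_H'=o_p(\sqrt n)$.

*Step 2: the variance.* For $i\in I$,
$$|Q_i-q_i|\le\|\hat t_i-t_i\|_\infty+M\|\hat\omega_I-w\|_1 .$$
Moreover $\|\hat\omega_I-w\|_1\le\min(\chi_I,2)$, by Cauchy–Schwarz and because both are probability vectors. Hence
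$$\max_i\mathbb E(Q_i-q_i)^2\le2\varepsilon_n^2+2M^2\max_H\mathbb E\min(\rho_H^2,4)\to0 .$$
Two standard deviations, population or empirical, differ by at most the corresponding $L^2$ distance. Also, the sample variance of the bounded i.i.d. $q_i$ is $\sigma_n^2+o_p(1)$. It follows that $\operatorname{Var}(Q_1)^{1/2}=\sigma_n+o(1)$, and that $\hat\sigma=\sigma_n+o_p(1)$ for every permitted $\hat\sigma$. In particular, $\liminf_n\sigma_n>0$ and $\hat\sigma/\sigma_n\to1$ in probability.

*Step 3: the limit.* The $q_i$ are uniformly bounded and $n\sigma_n^2\to\infty$, so the Lindeberg CLT gives
$$G_n:=\frac1{\sqrt n\,\sigma_n}\sum_{i=1}^n(q_i-\mathbb Eq_i)\xrightarrow{d}\mathcal N(0,1).$$
By (1) and Steps 1–2,
$$\mathbb P(r\notin\hat{\mathcal S})\le\mathbb P\big(G_n+o_p(1)\ge z_{1-\alpha}\big)\to\alpha .\qquad ∎$$

**Asymptotic normality.** For fixed $K$, the proof of part (b) also gives a normal limit for the centered statistic. Indeed,
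$$S-\sum_I|I|\langle\hat\omega_I,\delta\rangle=\sqrt n\,\sigma_nG_n+R_A+R_B+\sum_I|I|\langle\hat\omega_I-w,\hat\delta_I-\delta\rangle .$$
Each of the $2K$ terms of the last sum is $o_p(\sqrt n)$, by (2) with $\hat\delta_I-\delta$ and $|I|$ in place of $u_H$ and $|H|$. The left side divided by $\sqrt n\,\hat\sigma$ therefore converges to $\mathcal N(0,1)$. When $\delta=0$, the coverage tends to exactly $1-\alpha$.

## 4 Examples

Two examples explain the form of our assumptions. In both, $p=2$, $r=1$, $Y(0)=Y(1)=Y$, and $W$ is a fair coin independent of $(X,Y)$. The nuisance estimates are nonrandom, so they are perfectly stable and $S$ is an i.i.d. sum. Both examples satisfy Assumptions 2.1–2.5 of [1] as printed.

**Example 1 (Unbounded scores).** Let $X$ be uniform on $[0,1]$ and let $Y=0$. Take $\hat\tau_1=0$ and $\hat\tau_2=1+X$, so that candidate 1 is the unique winner. Use the true nuisances, except that $\tilde\mu_1=-1$ and $\tilde e=1/n$ on $D=[0,n^{-2/3}]$. The $L^2$ errors vanish, and the product error is $O(n^{-2/3})$. However,
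$$\hat t_i=2n(1+X_i)W_i\mathbf 1\{X_i\in D\}+O(1).$$
Thus $\mathbb ES\sim n^{4/3}$, while $S-\mathbb ES$ and $\sqrt n\,\hat\sigma$ are $O_p(n^{7/6})$. The winner is discarded with probability tending to one. Any proof of the theorem must therefore use some control of the scores, such as Assumption 3.

**Example 2 (Ties under a signed product rate).** Let $X$ and $Y$ be independent uniform signs. Take $\hat\tau_1=X$ and $\hat\tau_2=-X$. These candidates tie, although their difference is not constant. So uniqueness of the winner, on which [1] relies, is a hypothesis in its own right and does not follow from [1, Assumption 2.4].

With $a_n=n^{-1/8}/4$, set $\tilde\mu_0=0$, $\tilde\mu_1=-a_nX$ and $\tilde e=1/2+a_n$. The scores are bounded, and the signed products $\mathbb E[(\tilde\mu_a-\mu_a)(\tilde e-e)]$ are zero. Yet identity (3) of Appendix D gives
$$\mathbb E\hat t_i=\frac{4a_n^2}{1/2+a_n}\ge\frac{n^{-1/4}}4 .$$
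Hence $S/\sqrt n\to\infty$ in probability, and the tied winner $\hat\tau_1$ is discarded. The absolute value in Assumption 4 cannot be omitted from part (b).

## 5 Conclusion

The error guarantee of Guo and Gao does not depend on a stability analysis. With a fixed unique winner, it follows from monotonicity of the weights and the law of large numbers. With ties or near-ties, the statistic is at most a centered i.i.d. sum plus $o_p(\sqrt n)$, so the classical CLT suffices for any number of candidates.

## Appendix A: Notation Summary

| Symbol | Meaning |
|---|---|
| $H$, $I$ | A major fold, an inner fold |
| $\hat t_i$, $t_i$ | Score vectors with fitted and true nuisances |
| $\delta$, $\hat\delta_J$ | Relative errors, average of $\hat t_i$ over $J$ |
| $\hat\omega_I$, $w$ | Learned weights $\omega(\hat\delta_{H\setminus I})$, population weights $\omega(\delta)$ |
| $\mathbb E_H$ | Expectation given the nuisance fit used on $H$ |
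| $\varepsilon_n$, $b_H$ | $L^2$ error and conditional bias of the scores |

## Appendix B: Related Work

### B.1 Evaluation of HTE Estimators

The relative-error score is due to Gao [2], and Guo et al. [7] study its robustness further. The selection procedure and its error guarantee are due to Guo and Gao [1]. Lemma 2 and our bound on $R_H$ are the standard cross-fitting argument, as in Chernozhukov et al. [8].

### B.2 Argmin Inference

Cross-validated exponential weights for argmin inference, and the condition $\lambda=o(\sqrt n)$, come from Zhang, Lee and Lei [3]. Their analysis, like that of Austern and Zhou [4], uses second-order stability.

The closest work to part (b) is that of Bayle et al. [5] and Lei [6]. Bayle et al. show that first-order loss stability makes a cross-validation statistic asymptotically linear. Lei streamlines the proof and applies cross-validation CLTs to testing many means and to argmin inference [6, Sections 4.1 and 5.3–5.4]. We share their aim of reducing the statistic to an i.i.d. sum. We reach it through Lemmas 1 and 3 and Cauchy–Schwarz, without replacing observations or computing covariances across folds.

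Kim and Ramdas [9] construct different confidence sets for the best model. Fava [10] proves a CLT for nonregular cross-fitting under a locality condition.

### B.3 Exponential Weights

Monotonicity of $\omega$ is classical and expresses the convexity of log-sum-exp. Lemma 1 is a pathwise form of the familiar pessimism of cross-validation relative to the sample maximum; see van Hasselt [11] for a comparison of their biases. The idea behind Lemma 3, comparing empirical Gibbs weights with population Gibbs weights through Jensen's inequality, comes from localized PAC-Bayes analysis [12, 13].

## Appendix C: Proof of Lemma 1

For any vectors $x$ and $h$, the function $\theta\mapsto\langle\omega(x+\theta h),h\rangle$ is nondecreasing. Its derivative is $\lambda$ times the variance of $h_s$ when $s$ is drawn from $\omega(x+\theta h)$.

Take $x=\hat\delta_H$ and $h_I=\hat\delta_I-\hat\delta_H$. Since $\hat\delta_{H\setminus I}=x-\frac{|I|}{|H\setminus I|}h_I$, monotonicity gives
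$$\langle\hat\omega_I,h_I\rangle\le\langle\omega(x),h_I\rangle .$$
Multiply by $|I|$ and sum over $I\subset H$. The right side becomes zero, because $\sum_{I\subset H}|I|h_I=0$. ∎

## Appendix D: Proof of Lemma 2

For fixed $\tilde\eta$, conditioning on $X$ gives
$$\mathbb E[\varphi(Z;\tilde\eta)\mid X]-\tau=(\tilde e-e)\Big(\frac{\tilde\mu_1-\mu_1}{\tilde e}+\frac{\tilde\mu_0-\mu_0}{1-\tilde e}\Big).\tag{3}$$
The right side vanishes at the true nuisances, so $\mathbb Et_i=\delta$. Under Assumption 4, identity (3) also gives
$$b_H\le\frac{4L}{c}\sum_{a=0}^1\|(\tilde\mu_a-\mu_a)(\tilde e-e)\|_1=o_p(n^{-1/2}).$$

The observation $Z_i$ is independent of the fit applied to it. By Assumption 2 and conditional Markov, the fitted nuisance values at $X_i$ differ from the true ones by $o_p(1)$. By Assumption 1, $\varphi$ is uniformly continuous in these values on a fixed neighborhood of their true range. Also $\max_s|\hat\tau_r(X_i)-\hat\tau_s(X_i)|=O_p(1)$, because the list is fixed and finite in part (a) and uniformly bounded in part (b). Therefore
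$$\|\hat t_i-t_i\|_\infty=o_p(1).\tag{4}$$

In part (a), the law of $t_i$ does not depend on $n$, so (4) and Assumption 3 force $\|t_i\|_\infty\le M$ almost surely. In part (b), $t_i$ is uniformly bounded by Assumptions 1 and 4. Bounded convergence now turns (4) into $\mathbb E\|\hat t_i-t_i\|_\infty^2\to0$. This expectation depends on $i$ only through its major fold, so $\varepsilon_n\to0$. ∎

The derivation of (4) does not use Assumption 3. In the setting of part (a), it shows that $\hat t_i=O_p(1)$. A uniform bound on $\hat t_i-\mathbb E\hat t_i$, as assumed in [1], therefore bounds the constants $\mathbb E\hat t_i$ and implies Assumption 3.

## Appendix E: Proof of Lemma 3

Let $m=|H\setminus I|$ and $u=\hat\delta_{H\setminus I}-\delta$. Jensen's inequality in the denominator gives
$$\frac{\hat\omega_{I,s}}{w_s}=\frac{\exp(\lambda u_s)}{\sum_kw_k\exp(\lambda u_k)}\le\exp(\lambda y_s),\qquad y_s:=u_s-\langle w,u\rangle .$$
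Under $\mathbb E_H$, the variable $y_s$ is an average of $m$ i.i.d. terms. Each lies in an interval of length $4M$ and has mean at most $2b_H$.

Hoeffding's lemma [14] states that $\mathbb E\exp(\theta V)\le\exp(\theta\,\mathbb EV+\theta^2\ell^2/8)$ for all real $\theta$ whenever $V$ lies in an interval of length $\ell$. Applying it to each term with $\theta=2\lambda/m$ yields
$$1+\mathbb E_H\chi_I^2=\sum_sw_s\,\mathbb E_H\Big(\frac{\hat\omega_{I,s}}{w_s}\Big)^2\le\sum_sw_s\,\mathbb E_H\exp(2\lambda y_s)\le\exp\!\Big(4\lambda b_H+\frac{8\lambda^2M^2}{m}\Big).$$
The lemma follows because $m\ge n/5$. ∎
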